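# Cyclic Pseudomonotonicity of Polyhedral Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a pseudomonotone and upper sign continuous operator defined on a whole Banach space. Suppose that $T$ is polyhedral, that is, its values are locally generated by finitely many directions. We prove that cyclic pseudomonotonicity can fail only in a planar way: the functionals along an offending cycle lie in a plane which is positively spanned by elements of the range of $T$. This determines exactly which finite sets of directions force such operators to be cyclically pseudomonotone. In $\mathbb R^n$, $n\ge3$, a pseudomonotone and upper sign continuous equilibrium problem with polyhedral diagonal subdifferential turns out to be a quasiconvex minimization problem, provided that no line consists entirely of solutions of the problem posed on it.

A second theorem treats operators with discrete and continuous components. It applies to demand correspondences which are defined on all budgets, exhaust them and have closed graph. For these, the weak generalized axiom of revealed preference implies the generalized axiom when there are any number of indivisible goods and one divisible good. The same holds with two divisible goods under a Lipschitz condition in income.

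*Keywords:* Equilibrium problem, pseudomonotone operator, cyclic pseudomonotonicity, diagonal subdifferential, revealed preference, indivisible goods

*2020 Mathematics Subject Classification:* 47H05, 90C33, 52B11, 91B42

## 1. Introduction

Let $\mathbb X$ be a Banach space with dual $\mathbb X^*$, and let $f:\mathbb X\times\mathbb X\to\mathbb R$ vanish on the diagonal. For a closed convex set $C$, denote by $S(f,C)$ the solution set of the equilibrium problem, that is, the set of $\bar x\in C$ such that
$$f(\bar x,y)\ge0,\qquad\forall y\in C.$$
As in [3], we assume that each $f(x,\cdot)$ is locally Lipschitz and pseudoconvex with respect to the Clarke subdifferential $\partial^\circ$. Castellani and Giuli [3] showed that the problem is then equivalent to the variational inequality for $T_f(x)=\partial^\circ f(x,\cdot)(x)$. They also showed that $T_f$ inherits pseudomonotonicity, upper sign continuity and cyclic pseudomonotonicity from $f$.

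Their description of $S(f,C)$ requires the last of these properties, introduced for operators in [6]. Cyclic conditions are what ties a variational inequality to an objective function. The most general result in this direction is due to De Pascale and Pegon [7], who construct a quasiconvex potential for every cyclically quasimonotone operator on a separable space. However, such conditions involve cycles of every length, whereas pseudomonotonicity involves two points. It is natural to ask when two points are enough.

In demand theory this is the classical question of whether the weak axiom of revealed preference implies the strong one. The answer is positive for two goods (Rose [15]) and negative for three (Gale [9]; see also [13]). For smooth maps the missing requirement is a symmetry condition on the derivative [5, 12]. We refer to [1] for a recent account of what the weak axiom alone provides.

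For monotone operators there is a positive answer of another kind. Saks and Yu [16] proved that a monotone map with convex domain and finite range is cyclically monotone; see [2, 14] for other proofs and extensions. The corresponding result for the demand of indivisible goods without income effects is in [4]. These theorems are additive in nature: the regions on which two values are taken are separated by a hyperplane, and constants are summed along a cycle. For a pseudomonotone operator the interfaces are curved and only signs are available. In fact the literal analogue of the Saks–Yu theorem is false (Examples 3.4 and 3.6).

In this paper we find the pseudomonotone counterpart of that theorem. Theorem 3.3 shows that, for an everywhere defined, upper sign continuous, polyhedral pseudomonotone operator, the only obstruction to cyclic pseudomonotonicity is two–dimensional. Zeros are allowed. Corollary 3.5 gives the resulting characterization of finite sets of directions, and Section 4 contains the consequences for equilibrium problems.

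In Section 5 we allow continuous components as well. Under the hypotheses listed there, indivisible goods create no revealed preference cycles, whatever their number and although income effects are present.

Two known ideas enter the proofs. The passage from local to global is used for monotone maps by Archer and Kleinberg [2]. The sweeping argument of Proposition 3.1 is modelled on van Heijenoort's treatment of locally convex hypersurfaces [11]. His completeness hypothesis is not available in advance here, so we give a full proof.

We end this section with some terminology. Operators $T:\Omega\rightrightarrows\mathbb X^*$ are defined on an open convex set $\Omega$ and have nonempty values, and $Z(T)=\{x:0\in T(x)\}$. The operator is *pseudomonotone* if, for all $a\in T(x)$ and $b\in T(y)$,
$$\langle a,y-x\rangle\ge0\ \Rightarrow\ \langle b,y-x\rangle\ge0,\tag{1}$$
or, equivalently,
$$\langle a,y-x\rangle>0\ \Rightarrow\ \langle b,y-x\rangle>0.\tag{2}$$
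It is *upper sign continuous* [10] if $\sup_{a\in T(x)}\langle a,y-x\rangle\ge0$ whenever $\langle b,y-x\rangle\ge0$ for all $z\in(x,y)$ and $b\in T(z)$.

There is a *step* from $x$ to $y$ if $\langle a,y-x\rangle\ge0$ for some $a\in T(x)$. The step is *strict* if this inequality is strict. A *violating cycle* is a closed chain of steps, at least one of which is strict. Thus $T$ is *cyclically pseudomonotone* if and only if it has no violating cycle. The *class* of $x$ is the set of points joined to $x$ by chains of steps in both directions.

We write $N(x,K)$ for the normal cone to a convex set $K$, and $E_\perp\subseteq\mathbb X$ for the annihilator of $E\subseteq\mathbb X^*$. A set *positively spans* a subspace if it generates that subspace as a convex cone.

## 2. Polyhedral operators

**Definition 2.1.** An operator $T:\Omega\rightrightarrows\mathbb X^*$ with convex and weak$^*$ compact values is *polyhedral* if every point has a neighborhood $U$ and a finite set $A\subseteq\mathbb X^*\setminus\{0\}$ such that, for each $y\in U\setminus Z(T)$, the cone $\mathbb R_+T(y)$ is generated by a subset of $A$.

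Nothing is required of the lengths of the functionals, or of the shape of the regions where they occur.

**Example 2.2.** Let $f(x,y)=\max_{i\le m}\psi_i(x,\langle a_i,y\rangle)$, where $a_i\ne0$, each $\psi_i(x,\cdot)$ has a continuous positive derivative, and $f(x,x)=0$. Then $T_f(x)$ is the convex hull of positive multiples of the active $a_i$. Hence $T_f$ is polyhedral, however the $\psi_i$ depend on $x$.

Throughout Sections 2 and 3, except in the examples, $T$ is polyhedral, pseudomonotone and upper sign continuous. These properties pass to the restriction $T_Y$ of $T$ to a finite-dimensional affine subspace $Y$, obtained by restricting both points and functionals.

In the rest of this section $\mathbb X$ is finite-dimensional. For $x\notin Z(T)$ set
$$N_x=\mathbb R_+T(x),\qquad K_x=\{y:\langle a,y-x\rangle\le0,\ \forall a\in T(x)\}.$$
The cone $N_x$ is pointed, $K_x$ is a polyhedron with nonempty interior, and $N(x,K_x)=N_x$. Nonzero elements of $N_x$ are called *normals* at $x$. They satisfy (1) and (2).

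**Lemma 2.3.** *Each $x\in\Omega\setminus Z(T)$ has an open neighborhood $U$, free of zeros, such that:*

(a) *$N_y\subseteq N_x$ for all $y\in U$;*

(b) *$N_y=N(y,K_x)$ for all $y\in U\cap\operatorname{bd}K_x$;*

(c) *$N_y=N_x$ for all $y\in U\cap(x+T(x)_\perp)$.*

*Moreover,*

(d) *$\langle a,p-x\rangle<0$ for all $a\in T(x)$ and $p\in Z(T)$.*

*Proof.* (a) Take $y\in\Omega\cap\operatorname{int}K_x$. Upper sign continuity provides $z\in(x,y)$ and $b\in T(z)$ with $\langle b,x-z\rangle>0$. By (2),
$$\langle a,x'-z\rangle>0\quad\text{for all $x'$ near $x$ and all }a\in T(x').\tag{3}$$
In particular there are no zeros near $x$.

Let $A$ be as in Definition 2.1. Choose $U$ so small that every $a\in A$ which is a normal somewhere in $U$ is a normal along a sequence converging to $x$. For such $a$, (3) gives $\langle a,y-x\rangle\le0$. Since $y$ is arbitrary, $a\in N(x,K_x)=N_x$.

(b) Some $a\in T(x)$ vanishes on $y-x$. By (1), each $b\in N_y$ satisfies $\langle b,y-x\rangle\ge0$. Since $b\in N_x$, equality holds and $b\in N(y,K_x)$.

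In particular, at the points of $U$ in the relative interior of a facet of $K_x$, the normals are the outer normals of that facet. By (a) applied at $y$, the cone $N_y$ contains the outer normals of all facets through $y$. These generate $N(y,K_x)$.

(c) This is a special case of (b).

(d) Since $0\in T(p)$, (1) gives
$$\langle b,y-p\rangle\ge0,\qquad\forall y\in\Omega,\ b\in T(y).\tag{4}$$
Suppose $\langle a,p-x\rangle=0$ and take $y\in(p,x)\cap U$. By (1) and (4), all of $N_y$ vanishes on $y-p$. Let $y'\in\operatorname{int}K_y$ be close to $y$ and let $b\in T(y')$. By (a), $b$ is a normal at $y$. Hence $\langle b,y'-p\rangle=\langle b,y'-y\rangle<0$, which contradicts (4). □

**Lemma 2.4.** *Let $a$ be a normal at $x$ and $b$ a normal at $y$. If both vanish on $y-x$, then $a\in N_y$.*

*Proof.* Assume $x\ne y$. By Lemma 2.3(d), the segment $[x,y]$ contains no zero. Applying (1) from both ends, we see that $T(z)$ vanishes on $y-x$ for every $z\in(x,y)$. By Lemma 2.3(c), $N_z$ is constant on $(x,y)$.

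Moreover $y\in K_x$ by (1), and $\langle a,y-x\rangle=0$. So Lemma 2.3(b) shows that this constant cone contains $a$. By Lemma 2.3(a), it is contained in $N_y$. □

The sets $K_x$ are the local models of the sublevel sets of the objective function that we are looking for.

**Definition 2.5.** Let $K\ne\mathbb X$ be closed and convex with nonempty interior. We say that $K$ *fits* $T$ at $x\in\Omega\cap\operatorname{bd}K$ if $x\notin Z(T)$ and $K$ coincides with $K_x$ near $x$. If $\Omega=\mathbb X$ and $K$ fits $T$ at all its boundary points, we call $K$ a *level body*.

By Lemma 2.3(b), the points at which $K$ fits $T$ form a relatively open subset of $\operatorname{bd}K$.

**Lemma 2.6.** *Let $K$ be a level body and let there be a step from $x$ to $y$. If $x\notin K$, then $y\notin K$. If $x\in\operatorname{bd}K$, then $y\notin\operatorname{int}K$, and $y\notin K$ when the step is strict. Consequently no violating cycle has a point on $\operatorname{bd}K$.*

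*Proof.* Suppose $x\notin K$ and $y\in K$. Let $z$ be the point of $[y,x]\cap K$ nearest to $x$. Then $x\notin K_z$, so $\langle b,x-z\rangle>0$ for some $b\in T(z)$. By (2), $\langle a,y-x\rangle<0$ for every $a\in T(x)$, a contradiction.

The second assertion holds because $T(x)\subseteq N(x,K)\setminus\{0\}$. It follows that a chain which starts on $\operatorname{bd}K$ stays outside $K$ after its first strict step. □

## 3. Violating cycles of polyhedral operators

In this section $\Omega=\mathbb X$. The main step is to extend the cone $K_v$ at a vertex to a level body. The assumption on the dimension is essential.

**Proposition 3.1.** *Let $3\le\dim\mathbb X<\infty$. If $v\notin Z(T)$ and $T(v)$ spans $\mathbb X^*$, then $v$ lies on the boundary of a level body.*

*Proof.* There is a countable set $\mathcal A$ of nonzero functionals such that, on each bounded set, the cones $N_x$ are generated by subsets of one finite part of $\mathcal A$. Since the dimension is at least three, we can choose
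$$h\in\operatorname{int}N_v\quad\text{with}\quad h\notin\operatorname{span}\{a,b\},\quad\forall a,b\in\mathcal A.\tag{5}$$
The sets $K_v\cap\{h\ge s\}$ are compact, and they shrink to $v$ as $s\uparrow h(v)$.

Call $s<h(v)$ *good* if some polyhedron $Q_s$ with $v\in\operatorname{bd}Q_s$ fits $T$ at all points of $\operatorname{bd}Q_s\cap\{h>s\}$. Necessarily $Q_s\subseteq K_v$. Values close to $h(v)$ are good, with $Q_s=K_v$.

The *cap* $Q_s\cap\{h>s\}$ does not depend on the choice of $Q_s$. Indeed, $\operatorname{bd}Q_s\cap\{h>s\}$ is connected: from any of its points one can move in a facet to a highest vertex of that facet, and then reach $v$ along edges on which $h$ increases. For two choices of $Q_s$, the intersection of these sets contains $v$ and is open and closed in each of them. So the two sets coincide, and the cap is their convex hull.

Let $s^*$ be the infimum of the good values. If $s^*=-\infty$, the union of the caps is the required level body. We assume that $s^*$ is finite and derive a contradiction. Let $A\subseteq\mathcal A$ be a finite set of generators for $K_v\cap\{h\ge s^*\}$.

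*Step 1: the value $s^*$ is good.* For $s>s^*$, the cap is cut out of $\{h>s\}$ by the inequalities of those facets of $Q_s$ which meet $\{h>s\}$. Each such facet has an outer normal in $A$, so there are at most $|A|$ of them. This family of inequalities increases as $s\downarrow s^*$, and hence is eventually constant. It defines a polyhedron $Q$ which fits $T$ on $\operatorname{bd}Q\cap\{h>s^*\}$, and all of whose facets meet $\{h>s^*\}$. Put
$$Q^+=Q\cap\{h\ge s^*\},\qquad\Gamma=\operatorname{bd}Q\cap\{h=s^*\}.$$

*Step 2: every $x\in\Gamma$ satisfies*
$$x\notin Z(T),\qquad N(x,Q)\subseteq N_x,\qquad Q^+\subseteq K_x.\tag{6}$$
Let $F_1,\dots,F_m$ be the facets of $Q$ through $x$, with outer normals $a_1,\dots,a_m\in A$. At each $y\in F_i\cap\{h>s^*\}$, the functional $a_i$ is a normal and $\langle a_i,x-y\rangle=0$. Such points accumulate at $x$. Hence Lemma 2.3(d) and (a) give the first two assertions. Furthermore, (1) shows that these points belong to $K_x$.

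Consider the tangent cone of $Q^+$ at $x$,
$$P=\{u:h(u)\ge0,\ \langle a_i,u\rangle\le0,\ i=1,\dots,m\}.$$
Each $b\in A\cap N_x$ is nonpositive on every $P\cap\ker a_i$. We must show that it is nonpositive on $P$.

If $m=1$, then $b$ vanishes on $\ker a_1\cap\ker h$, so $b\in\operatorname{span}\{a_1,h\}$. By (5), $b$ is a multiple of $a_1$. The multiple is positive because $N_x$ is pointed.

If $m\ge2$, then $a_1,a_2,h$ are linearly independent by (5). Choose $w\in\ker h$ with $\langle a_1,w\rangle>0>\langle a_2,w\rangle$. For $u\in P$, the line $u+\mathbb Rw$ meets $P$ in a bounded segment whose endpoints lie in $\bigcup_i\ker a_i$. Therefore $\langle b,u\rangle\le0$. This proves (6).

*Step 3: extension below $s^*$.* Let
$$Q'=Q\cap\bigcap_{x\in\Gamma}K_x .$$
By (6), each added inequality has the form $\langle b,\cdot\rangle\le\max_{Q^+}b$ with $b\in A$. Thus $Q'$ is a polyhedron and $Q'\cap\{h\ge s^*\}=Q^+$.

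Suppose that the inequality given by $x\in\Gamma$ and $b\in A\cap N_x$ is active at a point $y\in Q^+$ with $h(y)=s^*$. Then $b$ attains its maximum over $Q\cap\{h=s^*\}$ along $[x,y]$. By (5), $b$ is not constant on the hyperplane $\{h=s^*\}$, so $[x,y]$ does not meet $\operatorname{int}Q$. Hence $y\in\Gamma$, and $[x,y]$ lies in a facet of $Q$. By (6), the outer normal of this facet is a normal at $y$. Lemma 2.4 now gives $b\in N_y$.

It follows that $\operatorname{bd}Q'\cap\{h=s^*\}=\Gamma$, and that $N(y,Q')\subseteq N_y$ for $y\in\Gamma$. The reverse inclusion holds because $Q'\subseteq K_y$. So $Q'$ fits $T$ on $\operatorname{bd}Q'\cap\{h\ge s^*\}$. Fitting is an open condition and $Q'\cap\{h\ge s^*-1\}$ is compact. Therefore some $s<s^*$ is good, a contradiction. □

The next lemma reduces the general case to that of a vertex.

**Lemma 3.2.** *Let $\dim\mathbb X<\infty$ and let $\Lambda$ be the class of a point which is not a zero. Choose $v\in\Lambda$ such that $E=\operatorname{span}T(v)$ has maximal dimension. Then $\Lambda$ contains no zero and*
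$$x+w\in\Lambda,\qquad N_{x+w}=N_x\subseteq E,\qquad\forall x\in\Lambda,\ w\in E_\perp .$$

*Proof.* By Lemma 2.3(d), no step leads from outside $Z(T)$ into $Z(T)$. Thus neither $\Lambda$ nor $v+E_\perp$ contains a zero.

The set of $y\in v+E_\perp$ with $N_y=N_v$ is relatively open by Lemma 2.3(c). At a limit point $y$ of this set we have $N_y\supseteq N_v$ by Lemma 2.3(a), and so $y\in\Lambda$. By maximality $N_y\subseteq E$, and Lemma 2.3(c) applied at $y$ gives $N_y=N_v$. By connectedness, the assertion holds for $x=v$.

Suppose it holds for $x$, and let $\langle a,y-x\rangle\ge0$ with $a\in T(x)$. Take $w,w'\in E_\perp$. The point $y+w$ is not a zero, and $a$ is a normal at $x+w'$. By (1),
$$\langle b,y+w-x-w'\rangle\ge0,\qquad\forall b\in T(y+w).$$
Since $w'$ is arbitrary, $T(y+w)\subseteq E$. By Lemma 2.3(c), $N_{y+w}$ does not depend on $w$. In particular $y+w$ lies in the class of $y$. The assertion therefore propagates along chains from $v$ to all of $\Lambda$. □

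**Theorem 3.3.** *Let $T$ be a polyhedral, pseudomonotone and upper sign continuous operator defined on the whole Banach space $\mathbb X$. Let $\Lambda$ be a class containing a violating cycle. Then $T(\Lambda)$ positively spans a two–dimensional subspace $E$ of $\mathbb X^*$, and $\Lambda+E_\perp=\Lambda$.*

*Proof.* First let $\dim\mathbb X<\infty$. By (2), the end point of a strict step is not a zero, so Lemma 3.2 applies to $\Lambda$. Let $v$ and $E$ be as in that lemma, and let $Y$ be an affine subspace through $v$ complementary to $E_\perp$. Then $v\notin Z(T_Y)$, and $T_Y(v)$ spans the dual of the direction space of $Y$.

There is a violating cycle through $v$. By Lemma 3.2, its projection along $E_\perp$ is a violating cycle of $T_Y$. By Lemma 2.6, $v$ is not on the boundary of a level body of $T_Y$. Proposition 3.1 then excludes $\dim E\ge3$. The case $\dim E=1$ is excluded too, since on a line $K_v$ is itself a level body. Hence $\dim E=2$.

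Suppose that $T(\Lambda)$ does not positively span $E$. Then it lies in a closed half-plane of $E$. We work with $T_Y$ in the plane $Y$, where $K_v$ is an angle. Leave $v$ along one of its sides, with outer normal $a$. This ray contains no zero, and initially $N_y=\mathbb R_+a$ on it. Either this equality persists, or by Lemma 2.3(c) it fails at a first point $v'$. In the second case $N_{v'}$ contains $a$ and is two–dimensional, and by (1) the segment $[v,v']$ lies on a side of $K_{v'}$. Continue along the other side of $K_{v'}$, and so on. Do the same starting from the other side of $K_v$.

We obtain a polygonal line contained in $\Lambda$. It always turns in the same sense, and at each vertex its outer normal sweeps the corresponding cone of normals. Its total turning is therefore at most $\pi$. In particular no two edges have the same outer normal, so a bounded set meets only finitely many edges. The line thus tends to infinity at both ends and bounds a convex set. This set is a level body of $T_Y$ with $v$ on its boundary, a contradiction.

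Now let $\mathbb X$ be arbitrary. The set $\Lambda$ is the directed union of the classes $\Lambda_Y$ of the given cycle for $T_Y$, where $Y$ runs over the finite-dimensional subspaces containing the cycle. Any three elements of $T(\Lambda)$ have linearly dependent restrictions to all sufficiently large $Y$. So $E=\operatorname{span}T(\Lambda)$ has dimension at most two.

For each $Y$, restriction maps $E$ onto the plane positively spanned by $T_Y(\Lambda_Y)$, and hence is an isomorphism. It follows that $T(\Lambda)$ positively spans the plane $E$. Finally, given $x\in\Lambda$ and $w\in E_\perp$, choose $Y$ with $x\in\Lambda_Y$ and $w\in Y$. Then $x+w\in\Lambda_Y$. □

We now show that the exceptional case occurs and that the hypotheses are needed. The three examples share one construction. Let $\psi_1,\dots,\psi_m$ be real functions, with $m\ge3$ and indices taken modulo $m$, and let $\lambda$ be an increasing bijection of $\mathbb R$. Put $\lambda_{i,i+1}=\lambda$ and $\lambda_{i+1,i}=\lambda^{-1}$, and let all other $\lambda_{ij}$ be the identity. Say that $i$ *wins* at $x$ if $\psi_i(x)\ge\lambda_{ij}(\psi_j(x))$ for all $j$. If $i$ wins at $x$ and $j$ wins at $y$, then
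$$\psi_i(y)>\psi_i(x)\ \Rightarrow\ \psi_j(y)>\psi_j(x),\tag{7}$$
because $\lambda_{ij}(\psi_j(y))\ge\psi_i(y)$ and $\psi_i(x)\ge\lambda_{ij}(\psi_j(x))$.

**Example 3.4.** A finite set which positively spans a plane of $\mathbb X^*$ contains, up to positive factors, one of two configurations: three pairwise independent elements with $a_1+a_2+a_3=0$, or four elements with $a_1,a_2$ independent, $a_3=-a_1$ and $a_4=-a_2$.

Take $\psi_i=a_i$ and $\lambda(t)=2t$. At each point either all $\psi_i$ vanish or one or two of them are positive, so there is a winner. The operator
$$T(x)=\operatorname{conv}\{a_i:i\text{ wins at }x\}$$
is polyhedral and upper semicontinuous, and it is pseudomonotone by (7). Choose $x_i$ with $\psi_i(x_i)=2$ and $\psi_{i+1}(x_i)=1$. Then $i+1$ wins at $x_i$ and $\langle a_{i+1},x_{i+1}-x_i\rangle=1$. So $T$ has a violating cycle.

Theorem 3.3 and Example 3.4 together give the following characterization.

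**Corollary 3.5.** *For a finite set $A\subseteq\mathbb X^*\setminus\{0\}$ the following are equivalent:*

(i) *every polyhedral, pseudomonotone and upper sign continuous operator on $\mathbb X$, whose cones $\mathbb R_+T(x)$, $x\notin Z(T)$, are generated by subsets of $A$, is cyclically pseudomonotone;*

(ii) *no subset of $A$ positively spans a two–dimensional subspace.*

Condition (ii) holds if $A$ lies in an open half-space through the origin. It also holds if any three elements of $A$ are linearly independent.

**Example 3.6.** In $\mathbb R^3$, let $\psi_i$ be the coordinate functions and let $\lambda(t)=\max\{t,2t\}$. On the half-space $H=\{\psi_1+\psi_2+\psi_3<0\}$ at most two coordinates are positive, so there is always a winner. The convex hull of the winning basis vectors defines a polyhedral, upper semicontinuous and pseudomonotone operator on $H$. The points $(2,1,-4)$, $(-4,2,1)$, $(1,-4,2)$ form a violating cycle. Thus Theorem 3.3 fails on general convex domains.

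Giving the operator the value $(1,1,1)$ outside $H$ preserves pseudomonotonicity. Thus the theorem also fails on the whole space without upper sign continuity.

**Example 3.7.** A single accumulation point of directions can destroy the conclusion. Let $g$ be the convex function which vanishes on $(-\infty,0]$, has slope $2^{-j}$ on $(2^{-j-1},2^{-j})$ for $j\ge0$, and has slope $1$ on $(1,\infty)$. Put
$$g_t(r)=\begin{cases}g(r)-t,&t\le0,\\(1+t)\,g\big(r/(1+t)\big),&0\le t\le1,\\2g(r/2)+1-t,&t\ge1.\end{cases}$$
This is strictly decreasing in $t$, except that it vanishes when $r\le0$ and $t\in[0,1]$.

Take pairwise independent $b_1,b_2,b_3\in\mathbb R^2$ with zero sum. For $y=(x,z)\in\mathbb R^2\times\mathbb R$ set
$$r_i=b_i\cdot x,\qquad\psi_i(y)=\min\{t:z\ge g_t(r_i)\}.$$
Let $\lambda(t)=\sqrt t$ on $[0,1]$ and $\lambda(t)=t$ elsewhere. The condition $0<\psi_i<1$ forces $r_i>0$. It cannot hold for all three indices, so there is always a winner. Define
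$$T(y)=\operatorname{conv}\{(\gamma b_i,-1):i\text{ wins at }y,\ \gamma\in\partial g_{\psi_i(y)}(r_i)\}.$$
The values are generated by the vectors $(2^{-j}b_i,-1)$ and their limit $(0,-1)$.

The operator is bounded, and its graph is closed. Indeed, the $\psi_i$ are continuous where $z\ne0$. Near a point with $z=0$ and $x\ne0$, the winners are the indices of maximal level; their levels stay above some constant larger than $1$, and there they are continuous. At the origin we use $g'(0)=0$.

To check (2), let $a$ and $b$ be generators at $y$ and $y'$, belonging to winners $i$ and $j$, with $\langle a,y'-y\rangle>0$. Then $\psi_i(y')>\psi_i(y)$, so $t':=\psi_j(y')>\psi_j(y)$ by (7). By convexity,
$$\langle b,y'-y\rangle\ge z-g_{t'}(r_j).$$
The right-hand side is positive unless $z=0$ and $t'\le1$. In that case $z'\ge0$ and $\psi_i(y)<1$. This forces $y=0$ and $a=(0,-1)$, contrary to $\langle a,y'-y\rangle>0$.

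Finally, choose $y_i$ in the plane $z=1$ with $\psi_i(y_i)=1/2$ and $\psi_{i+1}(y_i)=1/4$. Then $i+1$ wins at $y_i$, and there is a strict step from $y_i$ to $y_{i+1}$. So $T$ has a violating cycle, although its range lies in an open half-space.

## 4. Equilibrium problems which are minimization problems

We use three results from [3, Theorems 2.2, 2.4 and 3.5], valid under our standing assumptions on $f$.

- A point $x\in C$ belongs to $S(f,C)$ if and only if some $a\in T_f(x)$ satisfies $\langle a,y-x\rangle\ge0$ for all $y\in C$.
- If $f$ is pseudomonotone, meaning that $f(x,y)\ge0$ implies $f(y,x)\le0$, then $T_f$ is pseudomonotone.
- If $f$ is upper sign continuous, meaning that $f(z,y)\ge0$ for all $z\in(x,y)$ implies $f(x,y)\ge0$, then $T_f$ is upper sign continuous.

**Theorem 4.1.** *Let $\dim\mathbb X\ge3$. Let $f$ be pseudomonotone and upper sign continuous, with $T_f$ polyhedral, and assume that $S(f,\ell)\ne\ell$ for every line $\ell$. Then $T_f$ is cyclically pseudomonotone. If $\dim\mathbb X<\infty$, there is a continuous quasiconvex function $\varphi:\mathbb X\to\mathbb R$ such that*
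$$S(f,C)=\operatorname*{argmin}_C\varphi\qquad\text{for every closed convex set }C.$$

*Proof.* If there were a violating cycle, Theorem 3.3 would provide a line $\ell\subseteq\Lambda$ parallel to $E_\perp$. All its points would belong to $S(f,\ell)$. This proves the first assertion.

Let $\dim\mathbb X<\infty$ and $x\notin Z=Z(T_f)$. For the same reason, $E_\perp=\{0\}$ in Lemma 3.2 applied to the class of $x$. Proposition 3.1 gives a level body $K(x)\subseteq K_v$ with $v$ on its boundary, and $x\in\operatorname{bd}K(x)$ by Lemma 2.6. Since $K(x)$ contains no line, its boundary is connected and its convex hull is $K(x)$.

Let $K$ and $K'$ be two of these bodies. The intersection of their boundaries is open and closed in each boundary. So, if $K\ne K'$, there are two possibilities.

- If $\operatorname{bd}K'\subseteq\operatorname{int}K$, then $K'\subseteq\operatorname{int}K$.
- If $\operatorname{bd}K'\cap K=\emptyset$, then Lemma 2.6 gives $K\subseteq K_y$ for all $y\in\operatorname{bd}K'$. Hence $K\subseteq\operatorname{int}K'$.

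In the same way, Lemma 2.3(d) shows that the closed set $Z$ lies in the interior of every $K(x)$.

Put $K(x)=Z$ for $x\in Z$, and write $x\preceq y$ if $x\in K(y)$. This is a total preorder. Its lower sections $K(y)$ are closed. Its upper sections are $\mathbb X\setminus\operatorname{int}K(y)$ for $y\notin Z$ and $\mathbb X$ for $y\in Z$, so they are closed too. By Debreu's theorem [8], a total preorder with closed sections on a second countable space is represented by a continuous function $\varphi$. Apart from $\emptyset$ and $\mathbb X$, the sublevel sets of $\varphi$ are level bodies or intersections of level bodies. Thus $\varphi$ is quasiconvex.

Points of $C\cap Z$ belong both to $S(f,C)$ and to $\operatorname{argmin}_C\varphi$. A point $x\in C\setminus Z$ minimizes $\varphi$ on $C$ if and only if $C\cap\operatorname{int}K(x)=\emptyset$. By separation, this means that some nonzero $a\in N(x,K(x))=N_x$ satisfies $\langle a,y-x\rangle\ge0$ on $C$. Equivalently, $x\in S(f,C)$. □

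The proof of [3, Theorem 4.3] needs the cyclic hypothesis only for $T_f$. Its description of the solution set therefore holds for all bifunctions covered by Theorem 4.1, with no cyclic assumption on $f$.

## 5. Operators with discrete and continuous components

Let $G_1\subseteq\mathbb R^k$ and $G_2\subseteq\mathbb R^l$ be open and convex, with $k\ge1$ and $l\ge0$, and put $G=G_1\times G_2$. Let either $I=\mathbb R$ and $\theta(w)=1+|w|$, or $I=(0,\infty)$ and $\theta(w)=w$. Given $D:G\times I\rightrightarrows\mathbb R^k\times\mathbb R^l$, we consider the operator
$$T_D(p,w)=\{(-q,1):q\in D(p,w)\}.$$
We write $p=(x,s)$ and $q=(d,\alpha)$, and assume the following.

**(H1)** $D$ has nonempty values, its graph is closed in $G\times I\times\mathbb R^{k+l}$, and $|q|\le\kappa(p)\theta(w)$ for $q\in D(p,w)$, where $\kappa$ is continuous.

**(H2)** The components $d$ belong to a fixed set $\Delta$ which has finitely many points in each bounded set.

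Consequently, the components $d$ which occur near a point also occur at that point. The set $R\subseteq G\times I$ on which $d$ is unique is thus open, and $d$ is locally constant on $R$. The remaining assumptions concern only $R$.

**(H3)** On $R$ the map $D$ is single-valued, and $\alpha$ is locally Lipschitz in $w$, locally uniformly in $p$.

**(H4)** For every $(x,s_0,w_0)\in R$, the problem $\nabla e(s)=\alpha(x,s,e(s))$, $e(s_0)=w_0$, has a local solution.

Both conditions are void if $l=0$. By (H1) and (H3), $\alpha$ is continuous on $R$, so (H4) is automatic if $l=1$. If $l\ge2$ and $\alpha$ is $C^1$, then (H4) is the usual Slutsky symmetry condition. It cannot be dropped, as a constant $d$ with $\alpha(s)=(s_2,-s_1)$ shows.

**Theorem 5.1.** *Assume* (H1)–(H4) *and let $T_D$ be pseudomonotone. Then there is a continuous quasiconvex function $V:G\times I\to I$, strictly increasing in $w$, which does not decrease along steps and increases along strict steps. In particular, $T_D$ is cyclically pseudomonotone.*

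We shall use the monodromy principle twice, in the following form. Consider a locally defined notion of continuous $I$-valued solution on an open convex set. Suppose that a local solution passes through every point, and that two solutions which agree at a point agree near it. If solutions can be continued along every segment, then exactly one global solution passes through each point. Indeed, continuation along a segment uses a finite chain of balls, which serves for all nearby segments as well.

We begin with the purely discrete case. Below, $\partial$ denotes the superdifferential of a concave function.

**Lemma 5.2.** *Under the hypotheses of Theorem 5.1 with $l=0$, the set $G\times I$ is partitioned by graphs of concave functions $L:G\to I$ such that, near each $x$,*
$$L(x')=L(x)+\min_{d\in D(x,L(x))}d\cdot(x'-x).\tag{8}$$
*Every concave $L:G\to I$ with $D(x,L(x))\cap\partial L(x)\ne\emptyset$ for all $x$ is one of these functions.*

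*Proof.* The operator $\operatorname{conv}T_D$ is polyhedral, pseudomonotone and upper sign continuous, and it has no zeros. Call a function a solution if (8) holds near each point of its domain. This says that near each of its points $y$ the graph coincides with $\operatorname{bd}K_y$. Local solutions exist by Lemma 2.3(b), and their germs are clearly unique.

Suppose that a solution has been continued along a segment $x(t)$ for $t<t^*$, with values $w(t)$. The function $w$ is concave and locally piecewise affine, and $|w'|\le c\,\theta(w)$ for a constant $c$. By Gronwall's inequality, $w$ stays in a compact subset of $I$. It therefore has finitely many slopes and is affine near $t^*$.

Let $y^*$ be the limit point of its graph, and let $y$ be a nearby point in the interior of the last affine piece. The normals at $y$ vanish on $y^*-y$. By (1) and Lemma 2.3(a), $y\in\operatorname{bd}K_{y^*}$. Hence the local solution through $y^*$ continues the given one. The monodromy principle provides global solutions, which are concave because they are locally concave.

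For the last assertion, fix $x$, take $x'$ near $x$, and let $d\in D(x',L(x'))\cap\partial L(x')$. By (H2) and the closedness of both graphs, $d\in D(x,L(x))\cap\partial L(x)$. Thus $L(x')=L(x)+d\cdot(x'-x)$. This gives the inequality $\ge$ in (8), and a strict inequality would contradict (2). □

*Proof of Theorem 5.1.* If $l=0$, Lemma 5.2 allows us to pass directly to Step 4. Let $l\ge1$.

*Step 1: slices.* Fix $x_0\in G_1$. For each $s$, apply Lemma 5.2 to the $d$-components of $D(\cdot,s,\cdot)$. We obtain concave functions $L(\cdot,s,t)$ with $L(x_0,s,t)=t$, and each $L(x,s,\cdot)$ is an increasing bijection of $I$.

The function $L$ is jointly continuous. Indeed, let $(s_j,t_j)\to(s,t)$. By (H1) and Gronwall's inequality, the functions $L(\cdot,s_j,t_j)$ are locally equi-Lipschitz and locally take values in a compact subset of $I$. Each cluster point is concave and satisfies the condition in the last sentence of Lemma 5.2. Hence it equals $L(\cdot,s,t)$. In particular, for fixed $x$ the map $(s,t)\mapsto(s,L(x,s,t))$ is a homeomorphism of $G_2\times I$.

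Call $x$ *regular* for $(s,t)$ if $(x,s,L(x,s,t))\in R$. By (8), this means that $L(\cdot,s,t)$ is affine near $x$. Let $O_d$ be the open set of pairs $(s,t)$ for which $d$ is the gradient at some regular point $x$. These sets cover $G_2\times I$. On $O_d$ put
$$c_d(s,t)=L(x,s,t)-d\cdot x,\qquad\alpha_d(s,t)=\alpha(x,s,L(x,s,t)).$$

The first quantity does not depend on $x$, by concavity. Neither does the second. To see this, let $(x,s,w)$ and $(x',s,w')$ correspond to two choices, with values $\alpha$ and $\alpha'$. Apply (1) to the points $(x,s,w)$ and $(x',s+\varepsilon\sigma,w'+\varepsilon\,\alpha\cdot\sigma)$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $(\alpha-\alpha')\cdot\sigma\ge0$ for every $\sigma$, so $\alpha=\alpha'$.

Thus $c_d$ and $\alpha_d$ are continuous. Since $D$ has closed graph,
$$(d,\alpha_d)\in D(x,s,L(x,s,t))\quad\text{whenever }L(x,s,t)=d\cdot x+c_d(s,t).\tag{9}$$

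A continuous function $t(\cdot)$ with graph in $O_d$ will be called a *$d$-solution* if the derivative of $c_d(s,t(s))$ is $\alpha_d(s,t(s))$. We use the same term along a line in $G_2$, with directional derivatives. In the coordinate $w=L(x,s,t)$, for a fixed regular $x$, this is the equation in (H4). Hence $d$-solutions exist locally, and by (H3) they are unique along lines.

*Step 2: on $O_d\cap O_{d'}$, the $d$-solutions and the $d'$-solutions coincide.* It suffices to prove this along an oriented line in $G_2$. We therefore treat $s$ and $\alpha$ as scalars.

Fix a point of $O_d\cap O_{d'}$. Choose regular points $x,x'$ with gradients $d,d'$, in such a way that $\delta\mapsto\delta\cdot(x'-x)$ is injective on the countable set $\Delta$. For $(s,t)$ in a small neighborhood of the fixed point, only finitely many components $d_1,\dots,d_n$ occur on the graph of $L(\cdot,s,t)$ over $[x,x']$. Order them by their slopes along this segment.

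Let $O_i$ be the open part of that neighborhood where $d_i$ is the gradient at a regular point of $[x,x']$. Write $c_i$ and $\alpha_i$ for the corresponding functions. By the injectivity, the interior points of every affine piece of $L(\cdot,s,t)$ on $[x,x']$ are regular.

We prove by induction on $j-i$ that $d_i$-solutions and $d_j$-solutions coincide on $O_i\cap O_j$. By the induction hypothesis they coincide on the open set
$$O'=O_i\cap O_j\cap\bigcup_{i<m<j}O_m ,$$
which is empty if $j=i+1$. At a point of $F=(O_i\cap O_j)\setminus O'$, the pieces $i$ and $j$ have a common endpoint. By (9), both $(d_i,\alpha_i)$ and $(d_j,\alpha_j)$ belong to $D$ there. Take two points $(s,t)$ and $(s',t')$ of $F$, and use primes for values at the second one. Applying (2) to the two common endpoints gives
$$c_i'-c_i>\alpha_i\,(s'-s)\ \Rightarrow\ c_j'-c_j>\alpha_j'\,(s'-s).\tag{10}$$

Through a given point of $O_i\cap O_j$, take the local curve $t_\varepsilon(s)$ along which the derivative of $c_i$ is $\alpha_i+\varepsilon$, where $\varepsilon>0$. Set
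$$u(s)=c_j(s,t_\varepsilon(s))-\int^s\alpha_j(r,t_\varepsilon(r))\,dr,\qquad\Sigma=\{s:(s,t_\varepsilon(s))\in F\}.$$
We examine the upper right Dini derivative of $u$.

- If $s\notin\Sigma$, then just to the right of $s$ the curve lies above the $d_i$-solution through $(s,t_\varepsilon(s))$. That solution is also a $d_j$-solution, and $c_j$ is locally increasing in $t$. So the derivative is nonnegative.
- If $s\in\Sigma$ is a limit from the right of points of $\Sigma$, then the derivative is nonnegative by (10).
- The remaining points of $\Sigma$ form a countable set.

A continuous function whose upper right Dini derivative is nonnegative outside a countable set is nondecreasing [17, Chapter VI]. So $u$ is nondecreasing. Let $\varepsilon\downarrow0$. By (H3), $t_\varepsilon$ converges uniformly on a fixed interval to the $d_i$-solution, along which $c_j-\int\alpha_j$ is therefore nondecreasing. Reversing the orientation of the line shows that it is constant. Thus every $d_i$-solution is a $d_j$-solution, and the converse follows from uniqueness.

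*Step 3: concave graphs.* Call $t(\cdot)$ a solution if, for every $d$, it is a $d$-solution wherever its graph lies in $O_d$. By Steps 1 and 2, exactly one germ of solution passes through each point. For a solution defined on a convex set, put $e(x,s)=L(x,s,t(s))$.

Fix $\bar p=(\bar x,\bar s)$. Choose a full-dimensional affine piece of $L(\cdot,\bar s,t(\bar s))$ containing $\bar x$, with gradient $d$ and regular point $\xi$. For $s$ near $\bar s$,
$$e(x,s)\le e(\xi,s)+d\cdot(x-\xi),$$
with equality at $\bar p$. Along each ray from $\bar s$, (1) shows that the tangent line of $e(\xi,\cdot)$ at $\bar s$ is locally a supersolution of the equation in (H4). By (H3) and comparison, $e(\xi,\cdot)$ lies locally below that line.

Thus, on every line through $\bar p$, the continuous function $e$ is locally supported from above at $\bar p$ by the affine function with gradient $(d,\alpha_d(\bar s,t(\bar s)))$. Since $\bar p$ is arbitrary, $e$ is concave. By (9),
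$$D(p,e(p))\cap\partial e(p)\ne\emptyset\qquad\text{for all }p.\tag{11}$$

By (11), (H1) and Gronwall's inequality, a solution $t(s)=e(x_0,s)$ continued along a half-open segment with closure in $G_2$ has a limit in $I$. By uniqueness along lines, the local solution through the limit point continues it. The monodromy principle gives global solutions. Hence $G\times I$ is partitioned by graphs of concave functions satisfying (11).

*Step 4: the function $V$.* Label these graphs by their values at a fixed point of $G$, and let $V(y)$ be the label of the graph through $y$. The sublevel and superlevel sets of $V$ are the corresponding hypographs and epigraphs. So $V$ is continuous, quasiconvex and strictly increasing in $w$.

Consider a strict step from $y$ to $y'$. For $z\in(y,y')$, let $b\in T_D(z)$ be given by (11). By (2), $\langle b,y'-z\rangle>0$. By concavity, $y'$ lies above the graph through $z$, that is, $V(y')>V(z)$. Letting $z\to y$ gives $V(y')\ge V(y)$.

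The step remains strict if the last coordinate of $y'$ is lowered slightly, so in fact $V(y')>V(y)$. An arbitrary step becomes strict if that coordinate is raised slightly, so by continuity $V$ does not decrease along it. □

Taking $l=0$, $I=\mathbb R$ and $D$ independent of $w$, we recover the Saks–Yu theorem on open convex domains. Indeed, let $-D$ be the closure of a monotone map with finite range. A cycle which violates cyclic monotonicity lifts to a cycle of strict steps of $T_D$.

We conclude with the application to demand. There are $k$ indivisible goods and $l+1$ divisible goods, the last of which has price $1$. A *demand correspondence* assigns to every budget $(p,w)\in(0,\infty)^{k+l}\times(0,\infty)$ a nonempty set of bundles $(q,m)\in\mathbb Z_+^k\times\mathbb R_+^{l+1}$ with $p\cdot q+m=w$. Let $D(p,w)$ be the set of their components $q$.

A bundle chosen from a budget is *revealed preferred* to every affordable bundle, and *strictly* so to every bundle costing less than $w$. The *generalized axiom* forbids revealed preference cycles with a strict link. The *weak generalized axiom* forbids only those of length two.

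**Corollary 5.3.** *Consider a demand correspondence with closed graph which satisfies the weak generalized axiom. Assume one of the following:*

(i) *there is one divisible good;*

(ii) *there are two divisible goods and* (H3) *holds;*

(iii) *there are more than two divisible goods, and* (H3) *and* (H4) *hold.*

*Then the generalized axiom holds. Moreover, there is a utility function which every chosen bundle maximizes on its budget, and which is strictly smaller at every strictly cheaper bundle.*

*Proof.* Conditions (H1) and (H2) hold, since $0\le q_i\le w/p_i$. If $(q,m)$ is chosen at $(p,w)$, then
$$\langle(-q,1),(p',w')-(p,w)\rangle=w'-(p'\cdot q+m).$$
So a step from $(p,w)$ to $(p',w')$ means that a bundle chosen at the first budget is affordable at the second. The two axioms are therefore the pseudomonotonicity and the cyclic pseudomonotonicity of $T_D$, and Theorem 5.1 applies.

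Define $U(0)=0$ and, for nonzero bundles,
$$U(q,m)=\inf_{p'}V(p',\,p'\cdot q+m).$$
A bundle affordable at $(p,w)$ has $U\le V(p,w)$, with strict inequality if it costs less than $w$. A bundle chosen at $(p,w)$ has $U=V(p,w)$, because $V$ does not decrease along steps. □

Condition (H3) holds, for example, if demand is single-valued on $R$ and the quantities of all divisible goods are locally nondecreasing in income there. The budget identity then bounds their increments. In case (i), no restriction on income effects is needed beyond the closed graph.

It is essential that demand be given on all budgets. For finite data the implication fails even with integer bundles, as [1, Example 1] shows.
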